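# ReferralML: How to Combine Prediction APIs Without Remembering Their Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A FrugalML strategy gives each of $K$ prediction APIs a rule for answering or passing a query on, but applies only the first API's rule. We ask what happens when every API applies its rule. The query then follows a Markov chain in which no service sees another's output, nothing is recorded, and a repeated call returns the same prediction. For conditionally independent services, we show that this loses surprisingly little. With two labels and identical symmetric services, the chain attains the optimal error exponent of a user who sees all $K$ outputs. With $L$ labels and subexponentially many calls, the best chain retains a fraction of that exponent that tends to exactly $2/L$ as the services become accurate. Given enough services, it also reaches a small target error at the cost of the best fully adaptive strategy, to first order. Repeated calls are essential, although they reveal nothing new.

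## 1 Introduction

Prediction APIs differ in price and accuracy, and calling them in sequence can save money. In FrugalML, Chen, Zaharia and Zou [1] first call a base service. Its label and quality score determine whether to stop or to call an add-on service. Their strategy contains such a rule for each of the $K$ services, yet their sparsity lemma shows that at most two of these rules are ever needed.

The other rules go unused because the add-on must answer. *What if the add-on applies its own rule too?* This is what happens when every provider runs FrugalML on its incoming traffic. An API receives only the input, so it knows neither who referred the query nor what was predicted before. We call the result a *referral strategy*. It has the same $O(K^2L)$ parameters as FrugalML.

It may seem that such a strategy cannot accumulate evidence. Consider, however, $2n$ conditionally independent sentiment classifiers, each 90% accurate on both classes. Arrange them in two lists of $n$, one ending in the answer "positive" and the other in "negative". A service moves the query forward with probability $9/14$ if its prediction agrees with its list, and with probability $1/6$ if it disagrees. Otherwise it moves the query back. A query that falls off the front starts again in a random list. The error is at most $(n+1)\,0.36^n$, and $0.36^n$ is also the exponential rate of a majority vote of all $2n$ services.

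**Contributions.** For conditionally independent services, we prove the following.

1. We construct referral strategies whose error is roughly $(p_1\cdots p_K)^{1/L}$ when the individual error rates $p_k$ are small. Each service is called $O(1)$ times on average (Theorem 2).
2. We prove a corresponding lower bound for every referral strategy (Theorem 3). Together, these give the fraction $2/L$ (Theorem 1).
3. We show that referral strategies attain the optimal adaptive budget to first order, with every repeated call billed (Theorem 4).
4. We show that they approach the Bayes error in every finite market if and only if $L=2$ (Proposition 5), and we quantify the loss from forbidding repeated calls (Theorem 6).

**Related Work.**

**API cascades:** FrugalML makes two calls. Later cascades run through a longer fixed list [2, 3]. They never return to a service, so Theorem 6 limits them in our model. Sequential designs, from Chernoff [4] to the recent work of Li et al. [5], attain asymptotically optimal cost by maintaining a posterior. Theorem 4 attains the optimal first-order cost without storing anything.

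**Testing with limited memory:** The use of a birth–death chain to accumulate evidence is due to Hellman and Cover [6]; see [7, 8] for several hypotheses and a survey. Those machines draw a fresh sample at every step. Here each state owns one observation, which never changes. In one-bit tandem networks, each sensor is visited once and the error is subexponential [9]. Token algorithms such as [10] carry partial results with the token, while our query carries none.

**Random environments:** Our construction is a random walk in a random environment, and the moment condition controlling its speed is Solomon's [11]. The closest algorithmic precedent we know is memoryless search with permanently noisy advice [12]. There the walker recognizes its target, so the issue is hitting time. Our walker cannot tell a right answer from a wrong one.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The symbols $\Pr_\ell$ and $\mathbb E_\ell$ condition on the true label being $\ell$.

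**ML Tasks.** An input has a true label $y\in[L]$, where $L\ge2$ and every label has positive prior probability.

**MLaaS Market.** Service $k\in[K]$ charges $c_k$ per call. Its output $z_k$ consists of a label $y_k$ and possibly a quality score, and takes finitely many values. Calling it again on the same input returns the same $z_k$. We call $z=(z_1,\dots,z_K)$ the *profile*.

As in the Dawid–Skene model [13], we assume that the $z_k$ are independent given $y$. We also assume that
$$\kappa_k=\min_{\ell,\,w}\Pr\nolimits_\ell[z_k=w]>0,$$
where $w$ ranges over the outputs of service $k$. Put $\kappa=\min_k\kappa_k$.

In the *symmetric market* with error rate $p\in(0,1-1/L)$, services return labels only. Each returns $y$ with probability $1-p$ and each other label with probability $f=p/(L-1)$.

## 3 ReferralML: Letting Every Service Apply Its Rule

All proofs are in the appendix.

**Definition 1.** An *action* is a call to a service or an answer in $[L]$. A *referral strategy* consists of a distribution for the first action and, for each service and each of its outputs, a distribution for the next action. Actions are drawn with fresh randomness until an answer $\hat y$ is given. The error is $\mathrm{err}=\max_\ell\Pr_\ell[\hat y\ne\ell]$, where failing to stop counts as an error. The strategy *makes at most $T$ calls* if, under every label, the expected number of calls including repeats is at most $T$.

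**Remark 1.** Take a FrugalML tuple $(\mathbf p^{[1]},\mathbf Q,\mathbf P^{[2]})$. Let every called service $k$ return $y_k$ if its score exceeds $\mathbf Q_{k,y_k}$, and otherwise forward the query according to $\mathbf P^{[2]}_{k,y_k,\cdot}$. This *iterated tuple* is a referral strategy.

Conversely, add $L$ free constant classifiers with score 1. Give them threshold 0 and give all other services threshold 1. Every referral strategy that reads only labels is then an iterated tuple. Our lower bounds also cover strategies that use scores arbitrarily.

For the symmetric market, let $E(p,L)$ be the supremum of $\liminf_{K\to\infty} K^{-1}\log(1/\mathrm{err})$ over sequences of referral strategies making $e^{o(K)}$ calls. Let $E^*(p,L)$ be the best exponent for a user who sees the whole profile.

**Theorem 1.** *For every $p\in(0,1/2)$, we have $E(p,2)=E^*(p,2)$. For every $L\ge2$,*
$$\lim_{p\to0}\frac{E(p,L)}{E^*(p,L)}=\frac2L .$$
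*Both statements remain true if the supremum is restricted to iterated tuples making $O(K)$ calls.*

### 3.1 An Explicit Strategy

Define
$$p_k=\max_\ell\Pr\nolimits_\ell[y_k\ne\ell],\qquad f_k=\max_{m\ne\ell}\Pr\nolimits_\ell[y_k=m],\qquad Z_k=\sqrt{(1-p_k)f_k}+\sqrt{p_k(1-f_k)}.$$
Assume $0<f_k<1-p_k$. Then $Z_k<1$. Since $f_k\le p_k$, we also have $Z_k^2\le4p_k$.

**Algorithm 1 (star strategy).** The input is a parameter $\lambda\in[\max_kZ_k^2,\,1]$.

1. Put $\theta_k=Z_k^2/\lambda$. Create an empty list, called an *arm*, for each label.
2. Append the services one at a time, each to an arm whose current sum of $\log(1/\theta_k)$ is smallest.
3. For service $k$ in arm $m$, set
$$\rho_k=\frac{\lambda}{Z_k}\sqrt{\frac{f_k}{1-p_k}}\ \text{ if }y_k=m,\qquad \rho_k=\frac{\lambda}{Z_k}\sqrt{\frac{1-f_k}{p_k}}\ \text{ otherwise.}$$
4. Start at the front of a uniformly random arm. Service $k$ moves the query one step forward with probability $1/(1+\rho_k)$, and one step back otherwise.
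5. On passing the end of arm $m$, answer $m$. On falling off the front, start again.

**Theorem 2.** *Let $\Lambda=\sum_{j=0}^K\lambda^j$. Under every label, Algorithm 1 calls each service at most $2\Lambda$ times in expectation, and*
$$\mathrm{err}\le\frac{(L-1)\Lambda}{\min_k\theta_k}\Big(\prod_{k=1}^K\theta_k\Big)^{1/L}.$$

For fixed $\lambda<1$, the expected cost is therefore at most $2/(1-\lambda)$ times the cost of calling every service once.

### 3.2 Why the Labels Must Divide the Market

The star devotes each service to a single label. A denser network might hope to use every service for every label. The next theorem limits such sharing.

**Theorem 3.** *Every referral strategy that makes at most $T\ge1$ calls satisfies*
$$\mathrm{err}\ge\frac{\kappa}{64K^2L^3\,T}\Big(\prod_{k=1}^K\kappa_k\Big)^{1/L}.$$

For each label, the proof finds a set of services that steers the query to that label, and that makes up slightly more than a $1/L$ share of the market. Two of these sets must meet. Hence, under one label, the query enters the set of another. It is then misled if that set alone has unlucky outputs.

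**Remark 2.** The dependence on $T$ cannot be removed. In the symmetric market with $K=n^2$ and any $L$, an unrestricted budget allows error $O(p^n)$ as $p\to0$. For $n\ge2$ and $L>K$, this is $o(p^{1+K/L})$.

### 3.3 The Optimal Budget

We next fix a target error and minimize cost. Consider finitely many *types* of service, each with a positive price, such that any two labels give different output laws for some type. Arbitrarily many conditionally independent services of each type are available.

Let $b^*(\delta)$ be the infimum of the expected cost over all adaptive strategies, with unlimited memory, whose error probability is at most $\delta$. Here cost and error probability are averaged over the prior, as in [1].

**Theorem 4.** *For every $\eta>0$ there is a constant $C$ with the following property. For all sufficiently small $\delta$, some referral strategy on at most $C\log(1/\delta)$ services has $\mathrm{err}\le\delta$ and expected cost at most $(1+\eta)\,b^*(\delta)$. Every repeated call is billed at full price.*

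### 3.4 Bayes Optimality in a Fixed Market

**Proposition 5.**

*(a) Let $L=2$, $K\ge2$ and $F(z)=w_0+\sum_kw_k(z_k)$, for arbitrary real weights. There is a sequence of referral strategies that, with probability tending to one, answers 2 on each profile with $F>0$ and answers 1 on each profile with $F<0$. In particular, referral strategies approach the Bayes error.*

*(b) For every $L\ge3$, there is a market of three services in which referral strategies stay bounded away from the Bayes error, whatever the budget.*

The first assertion in (a) holds profile by profile, so it does not need independence.

## 4 Comparison with Cascades

Call a referral strategy *loop-free* if, almost surely, it calls no service twice. This class includes threshold cascades of any depth, even with label-dependent branching.

**Theorem 6.** *Every loop-free strategy satisfies*
$$\log\frac1{\mathrm{err}}\le\log\frac{2L}\kappa+\sqrt{\frac{2(K+1)}L\Big(\log^2\frac2\kappa+3\Big)}.$$
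*In the symmetric market, some loop-free strategy has $\mathrm{err}\le(4p)^{\lfloor\sqrt{2K/L}\rfloor}$.*

Square-root bounds have precedents in tandem detection [9] and in the length–width inequality of Moore and Shannon [14]. Our construction uses the Boyer–Moore voting algorithm [15].

The table summarizes the symmetric market. Here $L$ is fixed, and $o(1)$ refers to $K\to\infty$ followed by $p\to0$.

| Strategy class | Best error |
|---|---|
| Two calls (FrugalML) | does not vanish as $K$ grows |
| Loop-free referrals | $p^{(1+o(1))\sqrt{2K/L}}$ |
| Referrals with $O(K)$ or $e^{o(K)}$ calls | $p^{(1+o(1))K/L}$ |
| Access to the whole profile | $p^{(1+o(1))K/2}$ |

## 5 Conclusion and Open Problems

Iterating the rules already present in a FrugalML strategy lets a market pool its evidence without exchanging predictions. The lack of memory costs nothing in budget, to first order. For accurate symmetric services and subexponential budgets, it multiplies the number of services needed by $L/2$. These two optima are attained by different strategies, and we have not determined the trade-off between them.

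For $L\ge3$ and fixed $p$, our bounds on $E(p,L)$ differ by at most $L^{-1}\log(4L)$, and its exact value remains open. So does the effect of exponential budgets when $L$ is fixed. Real APIs also have correlated errors, and among our guarantees only the weighted vote in Proposition 5(a) covers arbitrary dependence.

## Appendix A Missing Proofs

### A.1 A Helpful Lemma

Consider steps 4 and 5 of Algorithm 1 with arbitrary arms of lengths $n_m\le n$. Position $i$ of arm $m$ has a positive random ratio $\rho_{m,i}$. The ratios are independent given $y$ and stay fixed during the walk.

**Lemma 7.** *Suppose $\mathbb E_m\rho_{m,i}\le\lambda\le1$, and $\mathbb E_\ell[1/\rho_{m,i}]\le\theta_{m,i}\le1$ for $\ell\ne m$. Put $\Lambda=\sum_{j=0}^n\lambda^j$. Under label $\ell$:*

1. *The probability of answering $m\ne\ell$ is at most $\Lambda\prod_i\theta_{m,i}$.*
2. *Given the ratios, the expected number of visits to $(\ell,i)$ is at most a variable $\bar G_i\ge1$ with $\mathbb E_\ell\bar G_i\le(1+\lambda)\Lambda$.*
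3. *For $m\ne\ell$, the expected number of visits to $(m,i)$ is at most $2\Lambda\prod_{j<i}\theta_{m,j}$.*

*Proof.* Regard restarting as a visit to a hub, which is position 0 of every arm. Position $n_m+1$ of arm $m$ is the answer $m$. Give the edge from $i$ to $i+1$ the resistance
$$r_{m,i}=\rho_{m,1}\cdots\rho_{m,i},\qquad r_{m,0}=1,$$
and put $R_m=\sum_{i=0}^{n_m}r_{m,i}$. The query performs the random walk of this electrical network.

Ground the answers and inject a unit current at the hub. We use two standard facts [16]. The probability of absorption at an answer equals the current entering it. The expected number of visits to any other vertex equals its voltage times the sum of its incident conductances.

By independence, $\mathbb E_\ell R_\ell\le\Lambda$. The current in arm $m$ is
$$\frac{1/R_m}{\sum_{m'}1/R_{m'}}\le\frac{R_\ell}{r_{m,n_m}}.$$
Taking expectations proves part 1.

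The voltage at $(\ell,i)$ is at most $\sum_{j\ge i}r_{\ell,j}$, and its incident conductances sum to $(1+\rho_{\ell,i})/r_{\ell,i}$. Thus part 2 holds with
$$\bar G_i=(1+\rho_{\ell,i})\sum_{j=i}^{n_\ell}\ \prod_{u=i+1}^{j}\rho_{\ell,u}.$$

Every voltage is at most the hub's, which is at most $R_\ell$. Given the ratios, the expected number of visits to $(m,i)$ is therefore at most $R_\ell(1/r_{m,i-1}+1/r_{m,i})$. Taking expectations proves part 3. ∎

### A.2 Proof of Theorem 2

Let service $k$ lie in arm $m$. Since $f_k<1-p_k$, the ratio $\rho_k$ takes its smaller value when $y_k=m$. This event has probability at least $1-p_k$ under label $m$, and at most $f_k$ under any $\ell\neq m$. Hence
$$\mathbb E_m\rho_k\le\frac\lambda{Z_k}\Big(\sqrt{(1-p_k)f_k}+\sqrt{p_k(1-f_k)}\Big)=\lambda,$$
$$\mathbb E_\ell[1/\rho_k]\le\frac{Z_k}\lambda\Big(\sqrt{(1-p_k)f_k}+\sqrt{p_k(1-f_k)}\Big)=\theta_k.$$

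Throughout step 2, the sums of any two arms differ by at most $\max_k\log(1/\theta_k)$. So the product of the $\theta_k$ in each arm is at most $(\prod_k\theta_k)^{1/L}/\min_k\theta_k$. Both claims now follow from Lemma 7 with $n=K$. ∎

### A.3 Proof of Theorem 3

Give service $k$ the weight $\log(1/\kappa_k)$, and let $W$ be the total weight. Put $\Phi=\kappa e^{-W/L}$. If a set of services has weight at most $W/L+\log(1/\kappa)$, then any prescribed outputs on that set have probability at least $\Phi$ under every label.

We may assume $\mathrm{err}\le1/(8L)$ and $\mathrm{err}<\Phi/4$, since otherwise the bound holds.

**Step 1: good profiles.** Call a profile *$m$-good* if, on that profile, the strategy answers $m$ with probability at least $1/2$ and makes at most $4LT$ calls in expectation. By Markov's inequality,
$$\Pr\nolimits_m[z\text{ is not }m\text{-good}]\le2\,\mathrm{err}+\frac1{4L}\le\frac1{2L}.\tag{1}$$

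**Step 2: a set that steers to $m$.** For each $m$-good profile $z$, we construct a set $S_m(z)$ with three properties. The probabilities below are over the strategy's coins, on the profile $z$.

- (i) Its weight lies in $(W/L,\ W/L+\log(1/\kappa)]$.
- (ii) Each member is called with probability at least $1/(4K)$.
- (iii) Started at any member, the strategy answers $m$ without leaving the set with probability at least $1/(16KLT)$.

Begin with $S=\emptyset$, and suppose the current set has weight at most $W/L$. The probability of answering $m$ with no call outside $S$ depends only on the outputs $z_S$. It is less than $1/4$, since otherwise the error under another label would be at least $\Phi/4$.

So, with probability at least $1/4$, the strategy answers $m$ and makes some call outside $S$. Hence there is $v\notin S$ such that
$$\Pr[\text{the answer is }m\text{ and the last call outside }S\text{ is to }v]\ge\frac1{4K}.\tag{2}$$

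Summing over the time of that call shows that the left side equals $G_vh_v$. Here $G_v\le4LT$ is the expected number of calls to $v$. The factor $h_v$ is the probability that, after a call to $v$, the strategy answers $m$ with all further calls in $S$. Thus $h_v\ge1/(16KLT)$.

Add $v$ to $S$. It satisfies (ii) by (2), and it satisfies (iii) for the new set and every larger one. Stopping when the weight first exceeds $W/L$ gives (i).

**Step 3: two sets meet.** Draw independent profiles $z^1,\dots,z^L$, with $z^m$ drawn under label $m$. By (1), with probability at least $1/2$, each $z^m$ is $m$-good. In that case two of the sets $S_m(z^m)$ intersect, by (i).

There are at most $L^2/2$ pairs of labels. So for some $\ell\ne m$, with probability at least $1/L^2$, both profiles are good and their sets intersect. Fix an $m$-good value of $z^m$ for which this event has conditional probability at least $1/L^2$, and put $S=S_m(z^m)$. Applying (ii) to $S_\ell(z^\ell)$ gives
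$$\Pr\nolimits_\ell[\text{some member of }S\text{ is called}]\ge\frac1{4KL^2}.$$

**Step 4: the query is misled.** Work under label $\ell$. Whether the query enters $S$, and where it first enters, depend only on the coins and on outputs outside $S$. They are therefore independent of the event $z_S=z^m_S$, which has probability at least $\Phi$.

Property (iii) depends only on the outputs in $S$, so on that event it applies from the moment of entry. Consequently,
$$\mathrm{err}\ge\Pr\nolimits_\ell[\hat y=m]\ge\frac1{4KL^2}\cdot\Phi\cdot\frac1{16KLT}.\qquad∎$$

### A.4 Proof of Theorem 1

Chernoff's theorem [17] states that the best exponent for the larger of the two error probabilities, when testing $\mu$ against $\nu$ from i.i.d. samples, is
$$-\log\min_{s\in[0,1]}\sum_w\mu(w)^s\nu(w)^{1-s}.$$
For two labels of the symmetric market, the sum is convex in $s$ and symmetric about $1/2$. By a union bound over pairs, maximum likelihood attains the same exponent for $L$ labels. Thus
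$$E^*(p,L)=-\log\Big(2\sqrt{(1-p)f}+(L-2)f\Big).$$

Let $Z$ be the common value of the $Z_k$. For fixed $\lambda<1$, Theorem 2 gives iterated tuples with $O(K)$ calls and exponent at least $L^{-1}\log(\lambda/Z^2)$. Let $\lambda\uparrow1$, and apply Theorem 3 with $\kappa_k=f$. We obtain
$$\frac1L\log\frac1{4p}\le\frac2L\log\frac1Z\le E(p,L)\le\frac1L\log\frac{L-1}p .$$

If $L=2$, then $Z=2\sqrt{p(1-p)}$ and $\log(1/Z)=E^*(p,2)$. Since $E\le E^*$, equality follows. For any fixed $L$, we have $E^*(p,L)=\frac12\log(1/p)+O(1)$ as $p\to0$, which gives the limit. ∎

### A.5 Proof of Remark 2

Split the services into $n$ groups of $n$, and start at a uniformly random service. A service with label $a\in[L]$ answers $a$ with probability $\epsilon^{2L+a}$ and restarts with probability $\epsilon^{2a}$. Otherwise it forwards the query to a uniformly random member of its own group.

Fix a profile and let $\epsilon\to0$. If a group has smallest label $m$ and contains label $a$, then a stay in that group ends with answer $a$ with probability $\Theta(\epsilon^{2L+a-2m})$. Hence, with probability $1-O(\epsilon)$, the final answer is the largest of the group minima.

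If fewer than $n$ services are wrong, every group contains a correct service and some group is entirely correct. The largest minimum is then $y$. Taking $\epsilon=p^n$ gives error $O(p^n)$. ∎

### A.6 Proof of Theorem 4

Put $\gamma=\liminf_{\epsilon\to0}b^*(\epsilon)/\log(1/\epsilon)$. Maximum likelihood on a fixed number of services of each type has error at most $\epsilon$ and cost at most $C_0\log(1/\epsilon)$, for a constant $C_0$ and all $\epsilon\le1/2$. Hence $\gamma<\infty$.

For any strategy with error at most $\epsilon$, consider the relative entropy between its transcripts under labels 1 and 2. It is at least $(1-o(1))\log(1/\epsilon)$ by data processing, and at most $\mathbb E_1[\text{calls}]\log(1/\kappa)$ by the chain rule. Prices are positive, so $\gamma>0$.

**Step 1: a bounded block.** Fix a small $a>0$ and write $h=\log(1/\epsilon)$. For arbitrarily small $\epsilon$, there is an adaptive strategy with error at most $\epsilon$ and expected cost at most $(\gamma+a)h$. It has memory, so we may assume that it never repeats a call.

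Whenever its next call would take the spending above $M_0h$, switch to the fixed test on fresh services. By Markov's inequality, this adds at most $C_0h(\gamma+a)/M_0$ to the expected cost. Choose $M_0$, independently of $\epsilon$, so that this is at most $ah$. The error is now at most $2\epsilon$.

By averaging, we can fix the strategy's random seed so that
$$\text{expected cost}+ah\cdot\frac{\text{error}}{2\epsilon}\le(\gamma+3a)h.$$
We obtain a finite deterministic decision tree and a constant $M\ge1$, independent of $\epsilon$, such that:

- the error under each label is at most $M\epsilon$;
- the expected cost is at most $(\gamma+3a)h$;
- the cost never exceeds $Mh$.

Assign a separate service of the required type to each internal node. This preserves the law of the path, and makes the next step depend only on the current service and its output. Call the result a *block*. On a given input, every pass through a block has the same verdict and cost.

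**Step 2: a star of blocks.** Put $n$ disjoint blocks in each arm, and let $\lambda=a/M\le1/2$. A block in arm $m$ uses $\rho=\lambda/2$ if its verdict is $m$, and $\rho=\lambda/(2M\epsilon)$ otherwise. The last service called in the block makes the forward or backward move, so this is a referral strategy. We have
$$\mathbb E_m\rho\le\lambda,\qquad \mathbb E_\ell[1/\rho]\le\theta:=4M\epsilon/\lambda\quad(\ell\ne m).$$

Fix $\epsilon$ so small that $\log(1/\theta)\ge(1-a)h$. Take
$$n=\lceil\log(2L/\delta)/\log(1/\theta)\rceil.$$
Since $\Lambda\le1/(1-\lambda)\le2$, Lemma 7 gives $\mathrm{err}\le\delta$. The block does not depend on $\delta$, so $O(\log(1/\delta))$ services are used.

**Step 3: the cost.** Consider block $i$ in the arm of the true label, and let $D$ be the cost of one pass. Given the profile, its expected total cost is at most
$$\bar G_iD\le D+(\bar G_i-1)Mh.$$
Also $\mathbb E_\ell[\bar G_i-1]\le\frac{1+\lambda}{1-\lambda}-1\le4\lambda$. After averaging over the prior, this position therefore costs at most $(\gamma+7a)h$.

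By part 3 of Lemma 7, the other arms receive at most $4L/(1-\theta)$ visits in total, in expectation. The overall expected cost is thus at most
$$\frac{\gamma+7a}{1-a}\log\frac1\delta+O(1).$$
For all small $\delta$, we have $b^*(\delta)\ge(\gamma-a)\log(1/\delta)$. Choosing $a$ small in terms of $\eta$ and $\gamma$ finishes the proof. ∎

### A.7 Proof of Proposition 5

**(a)** Put the services on a line, with answer 1 at position 0 and answer 2 at position $K+1$. Start at service 1. Use the backward-to-forward ratios $\rho_k=e^{-\beta w_k(z_k)}$, but multiply $\rho_1$ by $\epsilon$ and $\rho_K$ by $e^{-\beta w_0}/\epsilon$.

The first edge then has resistance 1, the last has resistance $e^{-\beta F(z)}$, and all others have resistance $O(\epsilon)$. As $\epsilon\to0$, the probability of answer 2 tends to $1/(1+e^{-\beta F(z)})$. Now let $\beta\to\infty$. Under conditional independence, the posterior log-odds have the form $F$, which gives the Bayes claim.

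**(b)** Take a uniform prior and three services with symmetric errors of rates $p_k$. Choose the rates so that the weights $w_k=\log((L-1)(1-p_k)/p_k)$ satisfy $0<w_1=w_2<w_3<2w_1$. The unique Bayes label is $y_1$ if $y_1=y_2$, and $y_3$ otherwise.

Suppose a sequence of strategies approaches the Bayes error. On each profile, its answer then tends in probability to the Bayes label. Fix $y_3=1$ and let $(y_1,y_2)=(u,v)\in\{2,3\}^2$. The Bayes label is $u$ if $u=v$, and 1 otherwise. Treat failure to stop as an extra answer, and define:

- $\pi_i$, for $i=1,2$: the probability that $i$ is the first of services 1 and 2 to be called;
- $\pi_0$ and $\nu$: the probability that neither is called, and the answer law in that case;
- $s_u$ and $\phi_u$: the probability that, after a call to service 1, service 2 is never called, and the answer law in that case;
- $t_v$ and $\psi_v$: the same quantities with the two services exchanged.

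Each depends only on the output shown in its subscript, if any. Apart from endless alternation, whose probability tends to zero, the answer law is $\pi_0\nu+A_{uv}\phi_u+B_{uv}\psi_v$. Here $B_{uv}\ge0$ and
$$A_{uv}=\big(\pi_1+\pi_2(1-t_v)\big)\frac{s_u}{s_u+t_v-s_ut_v},$$
with $A_{uv}=0$ if $s_u=0$. This expression is nondecreasing in $s_u$.

Pass to a subsequence on which all coefficients and laws converge. Exchanging labels 2 and 3 if necessary, we may also assume $s_2\ge s_3$ throughout. Then $A_{2v}\ge A_{3v}$ in the limit.

If $A_{2v}=0$ in the limit, then $(2,v)$ and $(3,v)$ have the same limiting answer law, although their Bayes labels differ. So $A_{22}$ and $A_{23}$ are both positive. The first forces $\phi_2$ to be the point mass at 2, and the second forces it to be the point mass at 1. This is a contradiction. ∎

### A.8 Proof of Theorem 6

**Lower bound on the error.** Form the graph of possible transitions among the start, the reachable services and the answers. This graph is acyclic. Otherwise, follow a path from the start up to its first repeated service. The path prescribes one output per service, so it has positive probability.

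Let $\alpha_\ell(v)$ be the error under label $\ell$ when starting at $v$. Let $P_\ell(v,u)$ be the transition probability averaged over the output of $v$. Acyclicity and independence give $\alpha_\ell(v)=\sum_uP_\ell(v,u)\alpha_\ell(u)$. Moreover, $P_\ell(v,u)\ge\kappa P_m(v,u)$ for all labels $\ell,m$.

Say that $v$ *$\ell$-covers* $(s,t)\in(0,\infty)^2$ if
$$\alpha_\ell(v)\le e^{-s}\quad\text{and}\quad\min_{m\ne\ell}\alpha_m(v)\le e^{-t}.$$
Let $N_\ell(v)$ be the set of points that $v$ $\ell$-covers and none of its successors does. Answers cover nothing. If $\mathrm{err}\le e^{-h}$, the start covers $(0,h]^2$. Hence, for each $\ell$, this square lies in $\bigcup_vN_\ell(v)$.

Fix $v$ and $\ell$, and let $m$ attain the minimum above. For $(s,t)\in N_\ell(v)$, put $A=e^s\alpha_\ell(v)\le1$ and $B=e^t\alpha_m(v)\le1$. Let $U$ be the set of successors with $\alpha_\ell(u)>e^{-s}$. All other successors have $\alpha_m(u)>e^{-t}$. Thus $A\ge P_\ell(v,U)$ and $B\ge P_m(v,U^c)$, which imply
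$$A\ge\kappa(1-B),\qquad B\ge\kappa(1-A).$$

If $\alpha_\ell(v)\alpha_m(v)=0$, these inequalities force $N_\ell(v)$ to have area zero. Otherwise $ds\,dt=dA\,dB/(AB)$. For $\xi\le\kappa/2$, the part with $B\le\xi$ has area at most
$$\int_0^\xi-\log(1-B/\kappa)\,\frac{dB}B\le\frac{2\xi}\kappa.\tag{3}$$
The same holds for the part with $A\le\xi$. Taking $\xi=\kappa/2$ shows that $N_\ell(v)$ has area at most $\log^2(2/\kappa)+2$.

Let $g=\log(2L/\kappa)$, and assume $h>g$. The triangle $\Delta=\{(s,t):t>0,\ t+g\le s\le h\}$ has area $(h-g)^2/2$. For each $v$, choose one label minimizing $\alpha_\ell(v)$. For every other label $\ell$, points of $N_\ell(v)\cap\Delta$ satisfy $B\le e^{t-s}A\le\kappa/(2L)$. By (3), they occupy area at most $1/L$.

Summing over the labels and the at most $K+1$ non-answer nodes gives
$$\frac{L(h-g)^2}2\le(K+1)\Big(\log^2\frac2\kappa+3\Big),$$
which is the stated bound.

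**Construction.** Let $n=\lfloor\sqrt{2K/L}\rfloor$, and assume $n\ge1$, since otherwise there is nothing to prove. Use a separate service for each state $(i,i)$ with $0\le i<n$, and for each state $(i,j,m)$ with $0\le j<i<n$ and $m\in[L]$. This takes $n+Ln(n-1)/2\le K$ services.

Start at $(0,0)$. At $(i,i)$, make the returned label the candidate and increase the first counter. At $(i,j,m)$, increase $i$ if the returned label is $m$, and increase $j$ otherwise. Drop the candidate when the counters are equal. Answer with the candidate when $i=n$. At most $2n-1$ calls are made, all to distinct services.

At every stage, the labels seen can be split into $j$ unequal pairs and $i-j$ copies of the candidate. A wrong answer therefore requires at least $j+(n-j)=n$ wrong labels. Its probability is at most $\binom{2n-1}np^n\le(4p)^n$. ∎
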